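# Generalized Online Routing with Faster Servers: Improved Competitive Ratios, Speed Thresholds, and a Tight Asymptotic Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online routing with precedence constraints, capacities, and multiple servers, where the goal is to serve all requests and return to the origin as early as possible. The online servers have speed $\gamma\ge1$ and use a $\rho$-approximation algorithm for the problem without release dates. The offline servers have unit speed. Jaillet and Wagner (2008) obtained the competitive ratio $1+(2\rho-1)/\gamma$ and stated that it is best-possible for $\rho=1$. We obtain a strictly smaller ratio whenever $\rho>1$ or $\gamma>2$, and ratio 1 for $\gamma\ge8\rho$. The optimality statement is therefore false for $\gamma>2$.

For the single-server online traveling salesman problem with exact subroutines, we show that speed $3+2\sqrt2$ suffices for ratio 1. No deterministic algorithm attains ratio 1 in all metric spaces with a speed below $2+2\sqrt2$.

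Finally, we allow an additive constant on bounded metric spaces and determine the best deterministic ratio, with exact subroutines, at every speed. It equals $1+1/\gamma^2$ for $1\le\gamma\le2$, and it equals 1 if and only if $\gamma\ge4$.

*Subject classifications:* online optimization; vehicle routing; resource augmentation.

## 1. Introduction

The traveling salesman problem (TSP) asks for a shortest tour from an origin through a set of cities in a metric space. In applications, a city often cannot be served before a release date. There may also be several vehicles, limits on their loads, and rules on the order of visits. The problem is *online* if each request is unknown until its release date.

An online algorithm is *$c$-competitive* if, on every instance, its completion time is at most $c$ times that of an optimal schedule designed with full knowledge of the future. One way to compensate for missing information is to use faster vehicles. This paper asks how much speed is worth, and in particular whether a finite speed can make up entirely for not knowing the future.

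### 1.1. Literature Review

Ausiello et al. (2001) introduced the online TSP. For the version that ends at the origin, they proved that 2 is the best deterministic ratio in general metric spaces. Their algorithm, Plan-At-Home, sends the server back when a distant request appears. Ascheuer et al. (2000) and Feuerstein and Stougie (2001) treated online dial-a-ride problems. The former paper analyzes IGNORE, which serves requests in uninterrupted batches in the manner of Shmoys et al. (1995), and SMARTSTART, which also waits before long batches. With Christofides' (1976) heuristic, SMARTSTART has a ratio of about 2.65 for the online TSP. Hauptmeier et al. (2000) analyzed IGNORE under a load restriction by relating each batch to its predecessor. Baligács et al. (2026) give a recent overview of the unit-speed results.

In scheduling, speed augmentation goes back to Kalyanasundaram and Pruhs (2000), and Phillips et al. (2002) studied the speed needed to match the offline optimum. In routing, Bonifaci and Stougie (2007) considered additional servers.

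The closest work is that of Jaillet and Wagner (2008). Their Theorem 1 gives the ratio $1+(2\rho-1)/\gamma$ for one server with precedence and capacity constraints. Their Theorem 4 gives the same ratio for $m$ servers without these constraints. Their Theorems 2 and 5 state that $1+1/\gamma$ is best-possible, on the basis of a lower bound in their Theorem 8. We know of no later work that improves the dependence on $\gamma$.

### 1.2. Our Contributions

Our general upper bounds allow precedence constraints, capacities, and multiple servers simultaneously. They depend on $\gamma$ and $\rho$ only through the *effective speed* $\sigma=\gamma/\rho$. Let $Z^*$ be the optimal offline cost and $R$ the largest distance of a requested city from the origin.

We first obtain an explicit competitive ratio $s(\sigma)\le1+1/\sigma$ (Theorem 1). The inequality is strict for $\sigma>2$, and $s(\sigma)=1$ for $\sigma\ge8$. Consequently, for $\gamma>2$, the optimality assertions in Theorems 2 and 5 of Jaillet and Wagner are incorrect, as is their Theorem 8 in the case of no advance notice. Their upper bounds are unaffected. We have not seen the electronic companion containing the proof of their Theorem 8, so we do not identify the faulty step.

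Next, we consider the single-server online TSP with exact subroutines. We place the speed needed for a deterministic algorithm to be 1-competitive between $2+2\sqrt2\approx4.83$ and $3+2\sqrt2\approx5.83$ (Theorems 2 and 3).

Our sharpest result concerns instances whose duration is large relative to their radius. We give an algorithm that finishes by time $c(\sigma)(Z^*+R)$, for an explicit function $c$ (Theorem 4). No deterministic algorithm achieves a coefficient below $c(\gamma)$, even on a fixed star and with an arbitrary additive constant (Theorem 5). For $\rho=1$ these bounds match at every speed and for every number of servers.

The table compares the results for $\rho=1$, rounded to three decimals.

| Speed $\gamma$ | 1 | 1.5 | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|---|---|
| Jaillet and Wagner | 2 | 1.667 | 1.5 | 1.333 | 1.25 | 1.167 | 1.125 |
| $s(\gamma)$, no additive term | 2 | 1.667 | 1.5 | 1.278 | 1.125 | 1.019 | 1 |
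| $c(\gamma)$, optimal with additive term | 2 | 1.444 | 1.25 | 1.037 | 1 | 1 | 1 |

We do not claim that $s$ is optimal. For $\rho=1$ and $1<\gamma\le2$, our improvement needs the additive term.

**Outline.** Section 2 presents the model and two algorithms. Section 3 treats competitive ratios without an additive term. Section 4 contains the tight asymptotic analysis, and §5 concludes.

## 2. Generalized Online Routing

### 2.1. Routing Problems

The servers move in a metric space $(\mathcal M,d)$ with origin $o$. As usual, any two points are joined by a path whose length is their distance, and a server may change direction at any time.

An instance is a finite set of requests. Request $i$ has a release date $r_i\ge0$ and a finite set of cities. The cities have nonnegative demands, and there may be precedence constraints among the cities of a request. Service takes no time. There are $m\ge1$ identical servers, initially at $o$. The demand that a server handles between visits to $o$ may not exceed its capacity. The cost of a schedule is the first time at which all requests have been served and all servers are at $o$. The *online TSP* is the case with one city per request and no capacity limit.

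The online and offline fleets differ only in their maximum speeds, which are $\gamma\ge1$ and 1. We write $Z^A$ for the cost of online algorithm $A$. Let $\delta_i$ be the largest distance from $o$ to a city of request $i$, so that $R=\max_i\delta_i$. Every request satisfies
$$r_i+\delta_i\le Z^*. \tag{1}$$

Let $S$ be a set of requests, some of which may have been reduced to their unserved cities. We write $Z^{r=0}(S)$ for its optimal unit-speed cost when release dates are dropped. The online algorithm has a subroutine that finds a schedule of cost at most $\rho Z^{r=0}(S)$. The *duration* $\tau$ of this schedule, when run at speed $\gamma$, satisfies
$$\sigma\tau\le Z^{r=0}(S),\qquad \sigma=\gamma/\rho. \tag{2}$$

### 2.2. Online Algorithms

Our first algorithm, Wait-And-Go, has a parameter $\theta\ge0$. It is IGNORE for $\theta=0$ and a minor variant of SMARTSTART otherwise. What is new is the choice of $\theta$ and the analysis.

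**Algorithm 1 (WAG($\theta$)).**

1. When the fleet is free at the origin and unserved requests exist, apply the subroutine to all of them. Repeat this at each release date while waiting. Let $\Lambda$ be the largest duration computed so far.
2. As soon as the current time is at least $\theta\Lambda$, run the latest schedule at speed $\gamma$. Its requests form a *batch*. Set new requests aside until the batch ends, and then return to Step 1.

Our second algorithm adds a recall rule adapted from Plan-At-Home. It compares the distance of a new request with the time spent on the current batch.

**Algorithm 2 (WAG-R).** Run WAG($\sigma$) with one change. Suppose request $i$ is released during a batch that began at time $t$, and $\delta_i>r_i-t$. Then abandon the batch, send all servers directly to the origin, and resume Step 1 when all have arrived.

Both algorithms run in polynomial time if the subroutine does. The following is a consequence of Theorems 1 and 4, which are proved in §§3 and 4.

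**Corollary 1.** *WAG(0) finishes by time $Z^*$ if $\gamma\ge8\rho$, and by time $Z^*+R$ if $\gamma\ge4\rho$.*

For example, for the single-server online TSP, Christofides' heuristic gives these guarantees in polynomial time at speeds 12 and 6.

## 3. Speed Augmentation

### 3.1. Definitions and Preliminary Lemmas

The analysis rests on the observation that requests released shortly before $Z^*$ are cheap to serve together.

**Lemma 1.** *Let $S$ be a nonempty set of possibly reduced requests, and let $t$ be real.*

*(a) $Z^{r=0}(S)\le Z^*$.*

*(b) If $r_i-\delta_i\ge t$ for all $i\in S$, then $Z^{r=0}(S)\le Z^*-t$.*

*(c) If $r_i\ge t$ for all $i\in S$, then $Z^{r=0}(S)\le\min\{Z^*+R-t,\ 2(Z^*-t)\}$.*

**Proof.** Take an optimal offline schedule and omit all services outside $S$. This proves (a), and also (b) for $t\le0$.

For (b) with $t>0$, move every remaining service $t$ units earlier. If the first remaining service of a server belongs to request $i$, it now occurs no earlier than $r_i-t\ge\delta_i$. The server can therefore reach that city from $o$ in time, and then copy its old trajectory. Servers with no remaining service stay at $o$. The order of services is unchanged and no load increases, which proves (b).

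In (c), we have $r_i-\delta_i\ge t-R$. By (1), we also have $r_i-\delta_i\ge2t-Z^*$. Apply (b) to each bound. □

**Lemma 2.** *In both algorithms, $\sigma\Lambda\le Z^*$ at all times. A batch with start time $t$ and duration $\tau$ satisfies $t\ge\theta\tau$ and at least one of the following:*

*(i) the preceding batch, or a recall, ends at time $t$;*

*(ii) $t=\theta\Lambda$ for the current value $\Lambda\ge\tau$;*

*(iii) all requests of the batch were released at time $t$.*

**Proof.** The first claim follows from (2) and Lemma 1(a). Step 2 gives $t\ge\theta\Lambda\ge\theta\tau$. If (i) and (iii) fail, the fleet was waiting with unserved requests just before $t$. Since $\Lambda$ never decreases, this implies $t\le\theta\Lambda$. □

For $x>0$, define $p_j=p_j(x)$ by
$$p_0=0,\qquad p_1=1,\qquad p_{j+1}=x(p_j-p_{j-1}). \tag{3}$$

**Lemma 3.** *(a) For $j\ge1$, $p_j^2-p_{j-1}p_{j+1}=x^{j-1}$.*

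*(b) If $x\ge4$, then $p_j>0$ for all $j\ge1$.*

*(c) If $x<4$, there is a least $N=N(x)\ge1$ with $p_{N+1}\le p_N$. It satisfies*
$$0<p_1<\dots<p_N,\qquad 0<p_{N+1}\le p_N,\qquad p_{N+2}\le0.$$

**Proof.** Part (a) holds for $j=1$, and (3) gives
$$p_{j+1}^2-p_jp_{j+2}=xp_{j+1}(p_j-p_{j-1})-xp_j(p_{j+1}-p_j)=x(p_j^2-p_{j-1}p_{j+1}).$$

The ratios $q_j=p_{j+1}/p_j$ satisfy $q_1=x$ and $q_{j+1}=x(1-1/q_j)$. If $x\ge4$, induction gives $q_j\ge2$, proving (b). If $x<4$ and $q_j>1$, then $0<q_{j+1}\le(x/4)q_j$, because $1-1/q\le q/4$ for $q>0$. Hence some ratio is at most 1, and $N$ exists. The signs of $p_{N+1}$ and $p_{N+2}$ follow from (3). □

Put $E_j(u,v)=p_{j+1}u-p_jv$. In our applications, $u$ measures the time remaining when a batch starts, and $v$ measures the size of the batch.

**Lemma 4.** *Suppose $u_{k+1}\ge u_k-v_k/x$ for $0\le k\le K$, and $v_{k+1}\le u_k$ for $0\le k<K$. If $1\le j\le K+1$ and $p_1,\dots,p_j>0$, then*
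$$x^ju_{K+1}\ge E_j(u_{K+1-j},v_{K+1-j}).$$

**Proof.** The case $j=1$ is an assumption. If $p_j,p_{j+1}>0$, then
$$E_j(u_{k+1},v_{k+1})\ge p_{j+1}(u_k-v_k/x)-p_ju_k=E_{j+1}(u_k,v_k)/x.$$
Taking $k=K-j$ gives the induction step. □

The *final run* of WAG($\theta$) is the longest sequence of batches that ends with the last batch and in which each batch starts when its predecessor ends. Its first batch is of type (ii) or (iii) in Lemma 2. If it is of type (iii), we may *pad* the run by prepending any number of empty batches, with duration zero and the same start time. That time is a release date, so it is at most $Z^*$. For $\theta=0$ padding is always possible, since type (ii) then means $t=0$ and implies type (iii).

After any padding, number the batches $0,\dots,K$. Let $t_k$ and $\tau_k$ be their start times and durations, and set $t_{K+1}=t_K+\tau_K$. The online cost is at most $t_{K+1}$. The requests of batch $k+1$ were released no earlier than $t_k$. Thus (2) and Lemma 1 give
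$$\sigma\tau_k\le Z^*,\qquad \sigma\tau_{k+1}\le\min\{Z^*+R-t_k,\ 2(Z^*-t_k)\}. \tag{4}$$
These inequalities, and $t_k\ge\theta\tau_k$, also hold for the empty batches.

### 3.2. General Routing Problems

Define
$$s(\sigma)=\begin{cases}1+1/\sigma,&0<\sigma\le2,\\[2pt] 1+\dfrac{p_{N+1}-p_{N+2}}{2x^{N+1}},&2<\sigma<8,\\[6pt] 1,&\sigma\ge8,\end{cases}$$
where $p_j$ and $N$ are evaluated at $x=\sigma/2$. For example, $s(\sigma)=\frac12+\frac3\sigma-\frac2{\sigma^2}$ on $[2,4]$.

**Theorem 1.** *For the problem of §2.1, WAG-R is $(1+1/\sigma)$-competitive for every $\sigma>0$. For $\sigma>2$, WAG(0) is $s(\sigma)$-competitive, and $s(\sigma)<1+1/\sigma$.*

**Proof.** We begin with WAG-R. Suppose request $i$ causes a recall of a batch that began at $t$. The return takes at most $r_i-t<\delta_i$ time units, so by (1) it ends by time $Z^*$.

The last batch is not abandoned, and its duration is at most $Z^*/\sigma$. We are therefore done if it starts by time $Z^*$. Otherwise, Lemma 2 shows that it starts at the end of a completed batch. Let that batch have start time $t$ and duration $\tau\le t/\sigma$.

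Every request of the last batch was released during this preceding batch without causing a recall. It therefore satisfies $r_i-\delta_i\ge t$, and in particular $t\le Z^*$. By Lemma 1(b), the online cost is at most
$$t+\frac t\sigma+\frac{Z^*-t}{\sigma}\le\Bigl(1+\frac1\sigma\Bigr)Z^*.$$

Now consider the final run of WAG(0). Set
$$x=\sigma/2,\qquad u_k=\min\{Z^*-t_k,\ Z^*/2\},\qquad v_k=x\tau_k.$$
Then $u_{k+1}\ge u_k-v_k/x$. By (4), $v_k\le Z^*/2$ and $v_{k+1}\le u_k$. Thus Lemma 4 applies. The online cost is at most $Z^*-u_{K+1}$.

If $\sigma\ge8$, pad the run so that $v_0=0$ and $u_0\ge0$. Taking $j=K+1$ gives $x^{K+1}u_{K+1}\ge p_{K+2}u_0\ge0$, as required.

If $2<\sigma<8$, pad the run so that $K\ge N$, and take $j=N+1$. Since $p_{N+2}\le0<p_{N+1}$,
$$x^{N+1}u_{K+1}\ge p_{N+2}u_{K-N}-p_{N+1}v_{K-N}\ge(p_{N+2}-p_{N+1})Z^*/2.$$
This gives the ratio $s(\sigma)$. Finally, $x>1$, and (3) implies $p_N\le x^{N-1}$. Hence
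$$p_{N+1}-p_{N+2}=xp_N-(x-1)p_{N+1}<x^N,$$
so $s(\sigma)<1+1/(2x)=1+1/\sigma$. □

### 3.3. The Single-Server Online TSP

Without precedence and capacity constraints, a path can be traversed in either direction. The next algorithm exploits this by planning its outward and homeward trips separately. Let $\eta=1+1/\sqrt2$.

**Algorithm 3 (Out-And-Back).** Whenever the server is free at the origin and unserved requests exist, perform the following *round* at speed $\gamma$.

1. Follow a shortest path that starts at $o$ and visits these requests. Let $\ell_1$ be its length and $y$ the requested city at which it ends.
2. On reaching $y$, find a shortest path from $y$ to $o$ through all requests now unserved. Let $\ell_2$ be its length and let $D=d(y,o)$. Follow this path if $\ell_2-\ell_1/\eta\le D$. Otherwise, go directly to $o$.

**Theorem 2.** *For the single-server online TSP with $\gamma\ge3+2\sqrt2$, Out-And-Back, with exactly computed paths, is 1-competitive.*

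**Proof.** Let $\pi:[0,Z^*]\to\mathcal M$ be an optimal offline trajectory. Every request released at or after a time $t$ lies on $\pi([t,Z^*])$.

Call time $t$ *good* if there is $t^\circ\in[0,t]$ such that all requests unserved at $t$ were released no earlier than $t^\circ$, and
$$Z^*-t^\circ\le\eta(Z^*-t).$$
Since $\eta>1$, a good time is at most $Z^*$. The first round, and any round that follows an idle period, starts at a good time, with $t^\circ=t$. It suffices to show that a round starting at a good time $t$ ends at a good time $t'$.

Put $u=Z^*-t$. Traversing $\pi$ backward shows that $\ell_1\le Z^*-t^\circ\le\eta u$. Write $y=\pi(t_y)$ with $t_y\ge t^\circ$. The requests considered in Step 2 lie on $\pi([t,Z^*])$. Define
$$\mu=\ell_1+\min\{D,\ \ell_2-\ell_1/\eta\}.$$

If $t_y\le t$, following $\pi$ from $y$ gives $\ell_2\le\eta u$. Hence
$$\mu\le(1-1/\eta)\ell_1+\ell_2\le(2\eta-1)u.$$
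If $t_y>t$, following $\pi$ back to $\pi(t)$ and then forward gives $\ell_2\le t_y-t+u$. Also $D\le Z^*-t_y$, so $\ell_2+D\le2u$. Bounding the minimum by the average gives
$$\mu\le\Bigl(1-\frac1{2\eta}\Bigr)\ell_1+u\le\Bigl(\eta+\frac12\Bigr)u\le(2\eta-1)u.$$
Now $2\eta-1=(3+2\sqrt2)(1-1/\eta)$, so in both cases
$$u\le\eta(u-\mu/\gamma). \tag{5}$$

If the server returns directly, then $t'=t+\mu/\gamma$, and (5) shows that $t'$ is good with witness $t$. Otherwise $t'=t+(\ell_1+\ell_2)/\gamma$, and
$$\eta(Z^*-t')=\eta(u-\mu/\gamma)-\ell_1/\gamma\ge Z^*-(t+\ell_1/\gamma).$$
Then $t'$ is good with witness $t+\ell_1/\gamma$. □

### 3.4. A Lower Bound

Ausiello et al. (2001) obtain their lower bound of 2 by waiting until the online server has committed to one of two ways home. We repeat this idea at successively smaller scales.

**Theorem 3.** *There is a bounded metric space on which no deterministic algorithm for the single-server online TSP is 1-competitive if $1\le\gamma<2+2\sqrt2$.*

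**Proof.** Build a tree in generations, starting from a root of height 1. From every point $y$ created in one generation, hang two new half-open segments of length $h(y)$, where $h$ denotes height. Along each segment the height falls at unit rate from $h(y)$ toward 0. The new points of these segments form the next generation. Let $d_T$ be the tree distance. Add the origin, with $h(o)=0$, and put
$$d(y,o)=h(y),\qquad d(y,y')=\min\{d_T(y,y'),\ h(y)+h(y')\}.$$
In other words, the lower ends of all segments are joined at $o$.

Suppose an algorithm is 1-competitive. Call $2-t$ the *slack* at time $t$. We construct requests $y_1,y_2,\dots$, where $y_1$ is the root and $y_{k+1}$ lies on a segment hung from $y_k$. Request $y_k$ is released when the slack equals $a_k=h(y_k)>0$. Every finite prefix has $Z^*=2$, since the offline server can reach the root at time 1 and then descend through the requests.

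Run the algorithm on the first $k$ requests. It serves $y_k$ at some slack $u_k\le a_k$ and then reaches $o$ by time 2. Thus $u_k\ge a_k/\gamma$, and
$$z_k:=a_k/u_k\in[1,\gamma].$$

When $y_k$ is served, the server's distance from $y_k$ is less than the slack. When the server reaches $o$, this distance is greater than the slack. At some moment strictly in between, the two have a common value $a_{k+1}>0$. The speed limit gives $a_{k+1}\le\gamma(u_k-a_{k+1})$, so
$$a_{k+1}\le\frac{\gamma u_k}{\gamma+1}<a_k. \tag{6}$$

Let $\xi$ be the server's position at this moment. One of the two segments hung from $y_k$ has $\xi$ neither on it nor among its descendants. Release $y_{k+1}$ now, at height $a_{k+1}$ on that segment.

If $\xi\ne o$, the tree path from $\xi$ to $y_{k+1}$ passes through $y_k$, so its length is at least $a_{k+1}+(a_k-a_{k+1})=a_k$. In all cases $h(\xi)\ge a_k-a_{k+1}$, so the route through $o$ also has length at least $a_k$. Therefore $u_{k+1}\le a_{k+1}-a_k/\gamma$.

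Put $\beta=(\gamma+1)/\gamma^2$. By (6),
$$\frac1{z_{k+1}}\le1-\frac{a_k}{\gamma a_{k+1}}\le1-\beta z_k\le\frac1{4\beta z_k}.$$
For $\gamma<2+2\sqrt2$ we have $4\beta>1$. Hence $z_k$ grows without bound, contradicting $z_k\le\gamma$. □

## 4. Asymptotic Analysis

We say that algorithm $A$ has *asymptotic ratio* at most $\alpha$ if, for every bounded metric space, there is a constant $b$ such that $Z^A\le\alpha Z^*+b$ on all instances. This is a worst-case notion. Unlike the asymptotic results of Jaillet and Wagner (2008), it involves no stochastic assumptions, and it concerns large $Z^*$ rather than a large number of requests.

With $p_j$ and $N$ evaluated at $x$, define
$$c(x)=1+\frac1{xp_N}\quad(0<x<4),\qquad c(x)=1\quad(x\ge4).$$
The first pieces of this function are as follows.

| Range of $x$ | $(0,1]$ | $[1,2]$ | $[2,\frac{3+\sqrt5}2]$ | $[\frac{3+\sqrt5}2,3]$ |
|---|---|---|---|---|
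| $c(x)-1$ | $\frac1x$ | $\frac1{x^2}$ | $\frac1{x^2(x-1)}$ | $\frac1{x^3(x-2)}$ |

The main result of this section follows from Theorems 4 and 5 below.

**Corollary 2.** *For every $m\ge1$ and $\gamma\ge1$, the best asymptotic ratio of a deterministic online algorithm with unrestricted computation is exactly $c(\gamma)$. This holds both for the problem of §2.1 and for the online TSP.*

### 4.1. The Upper Bound

**Theorem 4.** *Evaluate (3) at $x=\sigma$. Let $\theta=p_{N+1}/p_N$ if $\sigma<4$, and $\theta=0$ otherwise. On every instance of the problem of §2.1, WAG($\theta$) finishes by time $c(\sigma)(Z^*+R)$.*

**Proof.** Put $Z=Z^*+R$. For the final run, set $u_k=Z-t_k$ and $v_k=\sigma\tau_k$. By (4), Lemma 4 applies with $x=\sigma$. The online cost is at most $Z-u_{K+1}$.

If $\sigma\ge4$, pad the run so that $v_0=0$ and $u_0\ge0$. Lemma 4 with $j=K+1$ gives $u_{K+1}\ge0$, as required.

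Now let $\sigma<4$. We first show that
$$E_j(Z-\theta\lambda,\ \sigma\lambda)\ge-\frac{\sigma^{j-1}Z}{p_N}\qquad\text{for }1\le j\le N+1,\quad 0\le\lambda\le Z/\sigma. \tag{7}$$
The left side is affine in $\lambda$, so we check the two endpoints.

At $\lambda=0$ it equals $p_{j+1}Z$, which is nonnegative for $j\le N$. For $j=N+1$, Lemma 3(a) gives $p_Np_{N+2}=p_{N+1}^2-\sigma^N\ge-\sigma^N$, as needed.

At $\lambda=Z/\sigma$, use $\theta/\sigma=1-p_{N-1}/p_N$. The left side equals $(Z/p_N)\Delta_j$, where
$$\Delta_j=p_{j+1}p_{N-1}-p_jp_N.$$
By Lemma 3(a), the ratios $p_{j+1}/p_j$ decrease for $1\le j\le N$. Hence $\Delta_j\ge0$ for $1\le j\le N-1$. The same identity gives $\Delta_N=-\sigma^{N-1}$. The sequence $\Delta_j$ obeys the recurrence in (3), and $\Delta_{N-1}=0$, so $\Delta_{N+1}=-\sigma^N$. This proves (7).

If the first batch of the final run is of type (iii), pad the run so that $K\ge N$. There are now two cases.

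*Case 1: $K\ge N$.* Take $j=N+1$ and $k=K-N$. The waiting rule gives $u_k\le Z-\theta\tau_k$. Since $p_{N+2}\le0$, Lemma 4 yields
$$\sigma^ju_{K+1}\ge E_j(u_k,v_k)\ge E_j(Z-\theta\tau_k,\ \sigma\tau_k).$$

*Case 2: $K<N$.* The first batch is then of type (ii). Thus $u_0=Z-\theta\Lambda$ and $v_0\le\sigma\Lambda$, for the value of $\Lambda$ at time $t_0$. With $j=K+1$, Lemma 4 yields
$$\sigma^ju_{K+1}\ge E_j(u_0,v_0)\ge E_j(Z-\theta\Lambda,\ \sigma\Lambda).$$

Both $\tau_k$ and $\Lambda$ are at most $Z/\sigma$. In either case, (7) gives $u_{K+1}\ge-Z/(\sigma p_N)$, which proves the theorem. □

### 4.2. The Matching Lower Bound

At unit speed, a lower bound of 2 can be obtained by requesting the leaves of a star again after they are served; see Lipmann (2003). Against faster servers, renewing every request would overload the offline fleet. Our adversary renews a request only when the offline fleet can still afford it.

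**Theorem 5.** *Let $\mathcal M$ be the star with center $o$ and countably many edges of length $1/2$. Fix $m\ge1$, $\gamma\ge1$, and a deterministic algorithm $A$ for the online TSP with $m$ servers. For every sufficiently large integer $n$, there is an instance with*
$$Z^*\le n\qquad\text{and}\qquad Z^A\ge c(\gamma)n-b_\gamma,$$
*where $b_\gamma$ depends only on $\gamma$.*

**Proof.** For $\gamma\ge4$, release one request at $o$ at time $n$. Now let $\gamma<4$, and evaluate (3) at $x=\gamma$.

*The adversary.* At time 0, request $mn$ distinct leaves. Each is initially *live* and has *stamp* 0. Let $H(t)$ be the number of these leaves, live or not, whose stamp is at least $t$. We maintain
$$H(t)\le m(n-t)\qquad(t=0,1,\dots,n). \tag{8}$$
Call the integer $t$ *tight* if equality holds. In particular, 0 is always tight.

Suppose a server serves a request at a leaf and next reaches $o$ at a time $T\le n-2$. The adversary then makes a *decision* about that leaf:

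- If no integer in $(\text{stamp},\lceil T\rceil]$ is tight, it *renews* the leaf. That is, it requests the leaf again at time $T$ and sets its stamp to $\lceil T\rceil$.
- Otherwise it *retires* the leaf, which keeps its stamp and ceases to be live.

Simultaneous decisions are taken one at a time. The rule preserves (8), and a tight integer remains tight. Decisions caused by the same server are at least $1/\gamma$ apart.

*The offline cost.* Sort the leaves by their final stamps. If the $i$th leaf has stamp $t$, then (8) gives $mn-i+1\le m(n-t)$, so $t\le\lfloor(i-1)/m\rfloor$. Serve that leaf by a round trip starting at time $\lfloor(i-1)/m\rfloor$, when all its requests have been released. This assigns $m$ leaves to each of $n$ unit intervals, so $Z^*\le n$.

*The online backlog.* For an integer $T\in[0,n-2]$, let $m\,w(T)$ be the number of live leaves after all decisions up to time $T$. Define
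$$\Phi_j(T)=p_jw(T)-\gamma p_{j-1}(n-T).$$
We prove by strong induction on $T$ that
$$\Phi_j(T)\ge n-2(j-1)p_N\qquad\text{for some }j\in\{1,\dots,N\}. \tag{9}$$

Let $t$ be the largest integer in $[0,T]$ that is tight at time $T$. Every retired leaf has a stamp smaller than some tight integer in $[0,T]$, and hence smaller than $t$. If $t=0$, no leaf has been retired. Then $w(T)=n$, and (9) holds with $j=1$. This includes the case $T=0$.

Otherwise, put $T'=t-1$, $u=n-T\ge2$, and $u'=n-T'$. The $m(n-t)=m(u'-1)$ leaves with stamp at least $t$ are all live, and each was renewed during $(T',T]$. That interval contains at most $m(\gamma(u'-u)+1)$ decisions, of which at least $m(u'-1)$ are renewals. Therefore
$$w(T)\ge u'-2, \tag{10}$$
$$w(T)\ge w(T')+(u'-2)-\gamma(u'-u). \tag{11}$$

Let $j$ satisfy (9) at $T'$. If $j<N$, multiply (10) by $p_{j+1}-p_j>0$, multiply (11) by $p_j$, and add. Using $p_{j+1}-\gamma p_j=-\gamma p_{j-1}$, we get
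$$\Phi_{j+1}(T)\ge p_jw(T')+(p_{j+1}-\gamma p_j)u'-2p_{j+1}\ge\Phi_j(T')-2p_N.$$
If $j=N$, multiply (11) by $p_N$. Using $\gamma(p_N-p_{N-1})=p_{N+1}$, we get
$$\Phi_N(T)\ge\Phi_N(T')+p_N(u'-2)-p_{N+1}(u'-u)\ge\Phi_N(T').$$
The last step holds because $0<p_{N+1}\le p_N$ and $0<u'-u\le u'-2$. This proves (9).

*The online cost.* Since $0<p_j\le p_N$ and $p_{j-1}\ge0$, (9) gives $w(n-2)\ge n/p_N-2(N-1)$. At time $n-2$, at most $m$ live leaves lie on edges occupied by a server away from $o$. Every other live leaf has an unserved request and still needs a full round trip, which takes time $1/\gamma$. Dividing this work among $m$ servers, we obtain for large $n$
$$Z^A\ge n-2+\frac{w(n-2)-1}{\gamma}\ge\Bigl(1+\frac1{\gamma p_N}\Bigr)n-2-\frac{2N}\gamma.\qquad\square$$

## 5. Conclusion

A constant speed advantage removes the cost of not knowing future requests, even with precedence constraints, capacities, and several servers. Speed $8\rho$ suffices without an additive term. With exact subroutines and an additive constant on bounded spaces, the best deterministic ratio is $c(\gamma)$ at every speed, and it reaches 1 exactly at $\gamma=4$.

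Two questions remain open when no additive term is allowed. The first is the exact speed needed for ratio 1. With exact subroutines, it lies in $[2+2\sqrt2,\ 3+2\sqrt2]$ for the single-server online TSP, and in $[2+2\sqrt2,\ 8]$ for the general problem. The second is whether $1+1/\gamma$ can be improved for $1<\gamma\le2$, where Theorem 5 gives the lower bound $1+1/\gamma^2$.
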